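\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{\bf A short proof of asymptotic normality for local polynomial
quantile density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of the theorem of Jacobsen and Neumeyer on
asymptotic normality of local polynomial estimators of a quantile function and
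its derivatives. It rests on the exponential representation of order statistics
and needs neither the Bahadur--Kiefer theorem nor any other result on empirical
processes. One exact variance identity covers all derivatives at interior and
boundary points. The lower bound on the bandwidth is relaxed to $nh\to\infty$,
and the kernel may be discontinuous.
\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\dots,X_n$ from an absolutely continuous
distribution function $F$, with order statistics $X_{(1)}<\dots<X_{(n)}$. The
quantile function and, where it exists, the quantile density are
$$Q(u)=\inf\{x\in\mathbb{R}: F(x)\geq u\},\qquad q(u)=Q'(u),\qquad u\in(0,1).$$
The function $q$ governs the variability of sample quantiles, so that standard
errors for them call for an estimate of it. An estimator built from two order
statistics was analysed by \citet{BG}, and kernel estimators by \citet{Parzen},
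\citet{Falk}, \citet{Welsh} and \citet{Jones}. \citet{Franguridi} corrects the
kernel estimator near $0$ and $1$. Local polynomial fitting, see \citet{FG},
adapts to the boundary without such a correction. \citet{CP} applied it to the
empirical quantile function in order to estimate $Q$, and \citet{CJM} to the
empirical distribution function in order to estimate a density.

\citet{JN} estimate $Q$, $q$ and higher derivatives by a local polynomial fit to
the points $(i/n,X_{(i)})$. Their main result, Theorem 2.4, is asymptotic
normality at interior and boundary points. Their proof, the only one we are
aware of, combines arguments of \citet{Falk} and \citet{CJM}. It replaces a sum
by an integral of the quantile process and passes to the empirical process by
the uniform Bahadur--Kiefer theorem, see \citet{CR}. It then expands the
covariance separately in the interior and at each boundary, and controls the
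difference between sum and integral by a second covariance calculation.

Here we prove the full theorem without these steps. Inside the smoothing window
we write
$$X_{(i)}=\text{Taylor polynomial of }Q\;+\;q(u)\varepsilon_i
\;+\;\text{negligible remainder},$$
where $(\varepsilon_i)$ is a random walk tied down at time $n$. Up to a
negligible term the centred estimator is then a weighted sum of independent
variables. Its variance can be read off from the fact that a least squares fit
reproduces polynomials.

The device behind this expansion is classical. Uniform order statistics are
ratios of sums of exponential variables, see \citet{Pyke}. \citet[Chapter
13]{Breiman} and \citet{Brillinger} used this to reduce the empirical process to
a random walk. Proving normality of linear combinations of order statistics by
linearizing in independent exponential variables is the method of \citet{CGJ},
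which is the closest precedent for our argument. For uniform samples
\citet{Hecker} characterized when such combinations are asymptotically normal,
and a recent use of exponential spacings for local inference is \citet{Firmin}.
What we add is the observation that a crude uniform version of this
linearization is already accurate enough for the local polynomial estimator,
together with the variance identity \eqref{eq:variance}, which treats all cases
at once.

Section \ref{sec:main} contains the notation and the theorem. Section
\ref{sec:discussion} explains why the assumptions can be weaker than before, and
section \ref{sec:conclusion} closes with comments on the scope of the method.
The complete proof is in the appendix.

\section{Definition of the Estimators and Main Result}\label{sec:main}

We keep the setting of \citet{JN}. Fix an integer $p\geq 1$, put
$r_p(x)=(1,x,\dots,x^p)^\top$ and $x\wedge t=\min(x,t)$, and let
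$e_0,\dots,e_p$ be the standard basis of $\mathbb{R}^{p+1}$. Given a kernel $K$,
a bandwidth $h=h_n>0$ and $u\in[0,1]$, set
\begin{equation}\label{eq:ls}
\hat\beta_p(u)=\argmin_{b\in\mathbb{R}^{p+1}}\sum_{i=1}^n
\Big(X_{(i)}-r_p(i/n-u)^\top b\Big)^2K\Big(\frac{i/n-u}{h}\Big).
\end{equation}
The estimator of $Q^{(v)}(u)$ is
$$\hat Q_p^{(v)}(u)=v!\,e_v^\top\hat\beta_p(u),\qquad v\in\{0,\dots,p\},$$
and $v=1$ gives the quantile density estimator.

There are three kinds of evaluation points. Each comes with an interval $I$ of
integration and an interval $J$ on which $Q$ is required to be smooth. In the
table, $c\in[0,1)$ and $\delta>0$ are constants, with $\delta$ so small that
$J\subseteq[0,1]$.
$$
\begin{array}{|l|c|c|c|}
\hline
 & u & I & J\\
\hline
\text{interior} & \text{fixed in }(0,1) & [-1,1] & [u-\delta,u+\delta]\\
\text{lower boundary} & ch & [-c,1] & [0,\delta]\\
\text{upper boundary} & 1-ch & [-1,c] & [1-\delta,1]\\
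\hline
\end{array}
$$
Values of $Q$ and its derivatives at $0$ and $1$ are understood as one-sided
limits.

\begin{assumption}\label{a:kernel}
The kernel $K$ is a symmetric probability density which is bounded, Riemann
integrable and zero outside $[-1,1]$.
\end{assumption}

\begin{assumption}\label{a:smooth}
There is a $\delta>0$ such that $Q$ has $p+1$ continuous derivatives on $J$.
Moreover $q(u)>0$, $q(0)>0$ or $q(1)>0$ in the interior, lower boundary or upper
boundary case, respectively.
\end{assumption}

\begin{assumption}\label{a:band}
The bandwidth satisfies $h\to0$, $nh\to\infty$ and $nh^{2p+1}=O(1)$.
\end{assumption}

\begin{theorem}\label{thm}
Suppose that assumptions \ref{a:kernel}--\ref{a:band} are satisfied. Put
\begin{gather*}
S_p=\int_I r_p(x)r_p(x)^\top K(x)\,dx,\qquad
c_p=\int_I r_p(x)x^{p+1}K(x)\,dx,\\
\Gamma_p=\int_I\int_I(x\wedge t)\,r_p(x)r_p(t)^\top K(x)K(t)\,dx\,dt,
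\end{gather*}
and, for $v\in\{0,\dots,p\}$,
$$\mathcal{B}_{p,v}(u)=v!\,e_v^\top S_p^{-1}c_p\,\frac{Q^{(p+1)}(u)}{(p+1)!},
\qquad
\gamma_{p,v}=(v!)^2\,e_v^\top S_p^{-1}\Gamma_pS_p^{-1}e_v .$$
\begin{enumerate}
\item[(a)] If $1\leq v\leq p$, then at interior and boundary points
$$\frac{\sqrt{nh^{2v-1}}}{q(u)}\Big(\hat Q_p^{(v)}(u)-Q^{(v)}(u)
-h^{p+1-v}\mathcal{B}_{p,v}(u)\Big)\dto\mathcal{N}(0,\gamma_{p,v}).$$
\item[(b)] At interior points
$$\frac{\sqrt n}{q(u)\sqrt{u(1-u)}}\Big(\hat Q_p^{(0)}(u)-Q(u)\Big)
\dto\mathcal{N}(0,1).$$
\item[(c)] At lower and upper boundary points
$$\frac{\sqrt{n/h}}{q(u)}\Big(\hat Q_p^{(0)}(u)-Q(u)
-h^{p+1}\mathcal{B}_{p,0}(u)\Big)\dto\mathcal{N}(0,\gamma_{p,0}+c).$$
\end{enumerate}
\end{theorem}

See the appendix for the proof. Statements (a)--(c) are exactly the conclusions
of Theorem 2.4 of \citet{JN}. There it is assumed in addition that $K$ is
Lipschitz continuous and that
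\begin{equation}\label{eq:old}
\frac{nh^2}{(\log n)^2\log\log n}\to\infty .
\end{equation}
Their hypotheses imply ours, so Theorem \ref{thm} contains their result.

\section{Discussion of the Assumptions}\label{sec:discussion}

\subsection{The Bandwidth}

In cases (a) and (c) the random fluctuation of $h^v\hat Q_p^{(v)}(u)$ is on the
scale $\sqrt{h/n}$. A uniform approximation of the order statistics therefore
suffices if its error is $o_P(\sqrt{h/n})$. The Bahadur--Kiefer rate
$n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}$ is that small precisely when
\eqref{eq:old} holds. The random walk approximation \eqref{eq:uniform} below has
error $O_P(n^{-1})$, for which $nh\to\infty$ is enough. The additional
bandwidths are of interest for $v\in\{0,1\}$. For $v\geq2$ the norming factor in
(a) diverges only if $nh^3\to\infty$, which implies \eqref{eq:old}.

\begin{example}
The condition $nh\to\infty$ cannot be dropped. Take a uniform sample on $[0,1]$,
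$p=v=1$, $u=0$, the triangular kernel and $h=3/n$. All other hypotheses hold,
and $q\equiv 1$, $\mathcal{B}_{1,1}(0)=0$. Only $i=1,2$ receive positive weight
in \eqref{eq:ls}, so that $\hat Q_1^{(1)}(0)=n(X_{(2)}-X_{(1)})$. By
\eqref{eq:rep} below and the law of large numbers, the statistic in (a)
converges in distribution to $\sqrt3\,(\xi-1)$, where $\xi$ is standard
exponential.
\end{example}

\subsection{The Kernel}

The proof never replaces a random sum by an integral. Integrals appear only as
limits of deterministic Riemann sums, and no rate is needed for these limits.
This is why Riemann integrability of $K$ suffices. In particular the uniform
kernel is covered, for which \eqref{eq:ls} is an ordinary least squares fit to
consecutive order statistics.

\section{Concluding Remarks}\label{sec:conclusion}

Apart from Slutsky's lemma, the probabilistic results used without proof are the
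inequalities of Chebyshev and Kolmogorov and Lyapunov's central limit theorem.
The estimator enters only through the properties of its weights in Lemma
\ref{lem:weights}, so the argument applies to any other weights on the same
window with these properties. Joint convergence over $v$ follows as well, see
Remark \ref{rem:joint}. We have not considered the separate consistency result
of \citet{JN} for unbounded support, where assumption \ref{a:smooth} fails at
the boundary.

\appendix

\section{Proofs}

Fix $v\in\{0,\dots,p\}$ and any one of the three kinds of points $u$. We write
$\delta_{jv}$ for the Kronecker symbol and
$$t_i=\frac in,\qquad x_i=\frac{t_i-u}{h},\qquad
S_{p,n}=\frac1{nh}\sum_{i}r_p(x_i)r_p(x_i)^\top K(x_i).$$
Indices $i$ and $k$ run over $1,\dots,n$. The first lemma is deterministic. It
is the usual calculation with local polynomial weights, compare
\citet[Section 3.2]{FG}.

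\begin{lemma}\label{lem:weights}
Under assumptions \ref{a:kernel} and \ref{a:band} we have, for all large $n$,
$$h^v\hat Q_p^{(v)}(u)=\sum_iw_iX_{(i)}\quad\text{with}\quad
w_i=\frac{v!}{nh}\,e_v^\top S_{p,n}^{-1}r_p(x_i)K(x_i).$$
The weights vanish for $|x_i|>1$ and satisfy
\begin{gather}
\sum_iw_ix_i^j=v!\,\delta_{jv}\qquad(0\leq j\leq p),\label{eq:reproduce}\\
\sum_i|w_i|=O(1),\qquad
\sum_iw_ix_i^{p+1}\to v!\,e_v^\top S_p^{-1}c_p,\qquad
\sum_{i,k}w_iw_k(x_i\wedge x_k)\to\gamma_{p,v}.\label{eq:limits}
\end{gather}
\end{lemma}

\begin{proof}
For large $n$ the points $x_i\in[-1,1]$ form a grid across $I$ with mesh
$1/(nh)\to0$. Hence $S_{p,n}$ is a Riemann sum and converges to $S_p$. The limit
is positive definite, because $\int_IK\geq1/2$ and a nonzero polynomial has
finitely many zeros. Thus $S_{p,n}^{-1}$ exists for large $n$ and tends to
$S_p^{-1}$. The formula for the estimator follows from the normal equations of
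\eqref{eq:ls} in the variables $(b_0,hb_1,\dots,h^pb_p)$. Identity
\eqref{eq:reproduce} says that
$\sum_iw_ir_p(x_i)^\top=v!\,e_v^\top S_{p,n}^{-1}S_{p,n}=v!\,e_v^\top$. After
the convergent factors $v!\,e_v^\top S_{p,n}^{-1}$ are taken out, the first sum
in \eqref{eq:limits} is bounded by a Riemann sum for $\int_I\|r_p\|K$, and the
other two are Riemann sums for $c_p$ and $\Gamma_p$.
\end{proof}

Next we recall the exponential representation. Let $\xi_1,\xi_2,\dots$ be
independent standard exponential variables and $T_j=\xi_1+\dots+\xi_j$. The
vector $(T_1,\dots,T_{n+1})$ has density $e^{-s_{n+1}}$ on
$\{0<s_1<\dots<s_{n+1}\}$. Given $T_{n+1}$, the ratios $T_i/T_{n+1}$ are
therefore uniformly distributed on $\{0<y_1<\dots<y_n<1\}$, which is the law of
an ordered uniform sample. The map $Q$ is nondecreasing and sends the uniform
law to $F$. As the theorem only concerns distributions, we may thus assume that
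\begin{equation}\label{eq:rep}
X_{(i)}=Q(U_{(i)}),\qquad U_{(i)}=\frac{T_i}{T_{n+1}}.
\end{equation}
Define
\begin{equation}\label{eq:eps}
\varepsilon_i=\frac{T_i-t_iT_n}{n}
=\frac1n\sum_{j=1}^n\big(\mathbf{1}_{\{j\leq i\}}-t_i\big)(\xi_j-1).
\end{equation}
The variables $\xi_j-1$ are independent with mean $0$ and variance $1$, so
\begin{equation}\label{eq:cov}
n\Cov(\varepsilon_i,\varepsilon_k)=t_i\wedge t_k-t_it_k .
\end{equation}
We also note that, by assumption \ref{a:band},
\begin{equation}\label{eq:rates}
hn^{-1/2}+n^{-1}=o\big(\sqrt{h/n}\big),\qquad h^{p+1}=O\big(\sqrt{h/n}\big).
\end{equation}

\begin{lemma}\label{lem:expansion}
Under assumptions \ref{a:smooth} and \ref{a:band} we have, uniformly over all
$i$ with $|x_i|\leq1$,
$$X_{(i)}=\sum_{j=0}^{p+1}\frac{Q^{(j)}(u)}{j!}\,h^jx_i^j+q(u)\varepsilon_i
+o_P\big(\sqrt{h/n}\big).$$
\end{lemma}

\begin{proof}
Every order symbol in this proof bounds the maximum over these $i$. Kolmogorov's
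inequality states that
$P(\max_{j\leq n}|T_j-j|\geq\lambda\sqrt n)\leq\lambda^{-2}$ for $\lambda>0$.
Since $n\varepsilon_i=(T_i-i)-t_i(T_n-n)$, it gives
$\varepsilon_i=O_P(n^{-1/2})$. By Chebyshev's inequality
$n/T_{n+1}=1+O_P(n^{-1/2})$, and therefore
\begin{equation}\label{eq:uniform}
U_{(i)}-t_i=\frac{n}{T_{n+1}}\Big(\varepsilon_i-\frac{t_i\xi_{n+1}}{n}\Big)
=\varepsilon_i+O_P(n^{-1}).
\end{equation}
The points $t_i$ and $U_{(i)}$ thus lie within $h+O_P(n^{-1/2})$ of $u$. They
also lie in $[0,1]$. So with probability tending to one all of them belong to
$J$, in the boundary cases as well as in the interior. On $J$ the function $q$
is Lipschitz continuous, because $p\geq1$. The mean value theorem now yields
\begin{align*}
Q(U_{(i)})-Q(t_i)
&=\big(q(u)+O_P(h+n^{-1/2})\big)\big(\varepsilon_i+O_P(n^{-1})\big)\\
&=q(u)\varepsilon_i+O_P\big(hn^{-1/2}+n^{-1}\big).
\end{align*}
Taylor's theorem and the uniform continuity of $Q^{(p+1)}$ on $J$ give
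$$Q(t_i)=Q(u+hx_i)=\sum_{j=0}^{p+1}\frac{Q^{(j)}(u)}{j!}\,h^jx_i^j+o(h^{p+1}).$$
Add the last two displays and use \eqref{eq:rates}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Multiply the expansion of Lemma \ref{lem:expansion} by $w_i$ and sum over $i$.
By \eqref{eq:reproduce} the terms with $j\leq p$ add up to $h^vQ^{(v)}(u)$. By
\eqref{eq:limits} the term with $j=p+1$ contributes
$h^{p+1}\mathcal{B}_{p,v}(u)+o(h^{p+1})$, and the remainders contribute
$o_P(\sqrt{h/n})$. Since $q(u)$ has a positive limit, \eqref{eq:rates} gives
\begin{equation}\label{eq:linear}
\frac{h^v}{q(u)}\Big(\hat Q_p^{(v)}(u)-Q^{(v)}(u)
-h^{p+1-v}\mathcal{B}_{p,v}(u)\Big)=L_n+o_P\big(\sqrt{h/n}\big),
\end{equation}
where $L_n=\sum_iw_i\varepsilon_i$.

To find the variance of $L_n$, insert $t_i=u+hx_i$ into \eqref{eq:cov} and apply
\eqref{eq:reproduce} with $j=0$ and $j=1$. This gives the exact identity
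\begin{align}
n\Var(L_n)
&=u\Big(\sum_iw_i\Big)^2+h\sum_{i,k}w_iw_k(x_i\wedge x_k)
-\Big(u\sum_iw_i+h\sum_iw_ix_i\Big)^2\nonumber\\
&=u(1-u)\,\delta_{0v}+h\sum_{i,k}w_iw_k(x_i\wedge x_k)-h^2\delta_{1v}.
\label{eq:variance}
\end{align}
Let $\rho_n=\sqrt{n/h}$ in cases (a) and (c), and $\rho_n=\sqrt n$ in case (b).
At either boundary $u(1-u)/h=c(1-ch)\to c$. Hence \eqref{eq:limits} and
\eqref{eq:variance} show that
$$\Var(\rho_nL_n)\to\sigma^2:=
\begin{cases}
\gamma_{p,v} & \text{in case (a)},\\
u(1-u) & \text{in case (b)},\\
\gamma_{p,0}+c & \text{in case (c)}.
\end{cases}$$

By \eqref{eq:eps} we have $\rho_nL_n=\sum_{j=1}^na_{nj}(\xi_j-1)$ with
nonrandom coefficients satisfying
$$\max_j|a_{nj}|\leq\frac{\rho_n}{n}\sum_i|w_i|=O\big((nh)^{-1/2}\big)\to0,
\qquad\sum_ja_{nj}^2\to\sigma^2 .$$
Consequently $\sum_j|a_{nj}|^3\,E|\xi_j-1|^3\to0$, and Lyapunov's theorem gives
$\rho_nL_n\dto\mathcal{N}(0,\sigma^2)$. (Should $\sigma^2$ vanish, Chebyshev's
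inequality gives the same conclusion.) Multiplying \eqref{eq:linear} by $\rho_n$
and applying Slutsky's lemma proves (a) and (c). It also proves (b), where the
bias term disappears because $\sqrt n\,h^{p+1}=O(\sqrt h)$ by \eqref{eq:rates}.
\end{proof}

\begin{remark}\label{rem:joint}
\citet{JN} note that the convergence holds jointly in $v=0,\dots,p$. To see this
here, write $L_{n,v}$ and $\rho_{n,v}$ for the quantities above, and put
$\gamma_{p,v,l}=v!\,l!\,e_v^\top S_p^{-1}\Gamma_pS_p^{-1}e_l$. The calculation
\eqref{eq:variance} with two sets of weights gives
$$n\Cov(L_{n,v},L_{n,l})=u\,\delta_{0v}\delta_{0l}
+h\big(\gamma_{p,v,l}+o(1)\big)
-(u\delta_{0v}+h\delta_{1v})(u\delta_{0l}+h\delta_{1l}).$$
For $v,l\geq1$ the covariance of $\rho_{n,v}L_{n,v}$ and $\rho_{n,l}L_{n,l}$
therefore tends to $\gamma_{p,v,l}$. For $v=0$ and $l\geq1$ it tends to $0$ in
the interior, to $\gamma_{p,0,l}$ at the lower boundary and to
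$\gamma_{p,0,l}-\delta_{1l}$ at the upper boundary. Any fixed linear combination
of the $\rho_{n,v}L_{n,v}$ is again a weighted sum of the $\xi_j-1$ with
coefficients $O((nh)^{-1/2})$, so joint normality follows by the
Cram\'er--Wold device.
\end{remark}

\end{document}
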